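# Backplay: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are sparse, an agent can wait a very long time for its first useful update. Backplay shortens the wait by starting episodes at progressively earlier states of a demonstration. For navigation on a graph of depth $M$, Resnick et al. (2018) state that it needs $O(\frac{M^2}{m}\alpha^{-m})$ samples, against $\Omega(M\alpha^{-M/2})$ for standard reinforcement learning. Here $m$ is the step size of the curriculum and $\alpha$ is the probability of moving toward the goal. Their proof relies on an eigenvalue formula for passage times and an estimate of a spectral gap. We give a short counting proof that uses neither. It allows demonstrations of any length and sharpens the lower bound to $M\alpha^{-M}$. We also determine when the lower bound survives if episodes have no time limit.

## 1 Introduction

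A basic difficulty in reinforcement learning (RL) is that an agent learns nothing about a goal until it has reached that goal once. Backplay (Resnick et al., 2018) uses a demonstration to replace one long search by a series of short ones. Its main theorem says that the saving is exponential in the diameter of the environment.

The original proof treats the two sides of this comparison by different methods. Backplay is analyzed through the event that the agent walks straight toward the goal, and standard RL through the spectrum of a birth-and-death chain. We observe that the first method settles both sides. Trials in this model last at most $M$ steps, so from distance $M$ the straight walk is the only way to succeed.

This note makes three contributions:

1. We prove both bounds from the mean of a geometric random variable, and we double the exponent in the lower bound.
2. We show that the upper bound does not depend on the length of the demonstration.
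3. We cover arbitrary time limits, or none, by counting crossings between adjacent levels. Without a time limit the lower bound requires a drift condition, and we give the sharp one.

## 2 Related Work

The closest work is Theorem 3.1 of Resnick et al. (2018), and we know of no other proof of it. We keep their model and the idea of their upper bound, which is to wait for a straight walk and then merge one level into the goal. Their sum runs over $M/m$ stages, whereas a demonstration of length $L$ produces $\lceil L/m\rceil$ of them. An averaging step accounts for the difference. For the lower bound, they express a passage time through eigenvalues (Hong & Zhou, 2017), approximate it by a reciprocal spectral gap, and invoke Chen & Saloff-Coste (2013) for the gap. We remove all three steps.

Exponential search times for undirected exploration go back at least to Whitehead (1991). The count behind our part (b) is the familiar one for a combination lock. Salimans & Chen (2018) use it to explain informally why backward resets turn exponential time into quadratic time on a cliff walk. Uchendu et al. (2023), building on Koenig & Simmons (1993), prove a related separation for a curriculum driven by a guide policy. These two separations rest on particular hard instances. The theorem here concerns every chain with a given probability of progress, including chains on which mistakes can be undone.

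Mean passage times of birth-and-death chains also have classical closed forms (Palacios & Tetali, 1996; Chen & Saloff-Coste, 2013, Lemma 3.2). These describe an uninterrupted walk, and we do not need them. The crossing identity in our part (c) is classical too; Kalantar & Segal (2018), for example, state it in continuous time. We prove it in the form of an inequality that allows restarts.

## 3 Backplay

An agent follows a fixed stochastic policy on a finite, connected, undirected graph $G$. At each step it crosses an edge or stays where it is. The *level* of a state is its distance from the goal $s_*$, and the levels are $0,\dots,M$. As in the original analysis, the task runs from one end of this range to the other, so the initial state $s_0$ has level $M$.

A *demonstration* is any walk $d_0=s_0,d_1,\dots,d_L=s_*$. Standard RL starts every trial at $s_0$. Backplay with step size $m\in\{1,\dots,M\}$ works in stages $k=1,\dots,\lceil L/m\rceil$, and starts the trials of stage $k$ at $d_{\max(L-km,\,0)}$.

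### 3.1 Quantitative Analysis

We use the two assumptions of Resnick et al. in the form in which their proof uses them.

**Assumption 3.1.** States of the same level share one value estimate.

**Assumption 3.2.** The level is modeled as a Markov chain. From level $l\ge1$ it descends to $l-1$ with probability $\alpha_l$, stays with probability $\beta_l$, and ascends to $l+1$ with probability $\rho_l=1-\alpha_l-\beta_l$. At the ends, $\rho_0=\rho_M=0$.

The rates in their theorem refer to the case $\alpha_l=\alpha\in(0,1)$, which we now fix. The $\beta_l$ are arbitrary.

We also keep their measure of sample complexity, which counts the steps needed to carry the goal's signal back to $s_0$. Levels that have received the signal are *merged* with the goal. They form an interval $\{0,\dots,f\}$, with $f=0$ at first. A trial *succeeds*, and ends, when it reaches a merged level. Otherwise it is cut off after $M$ steps. A successful trial finishes with a step from $f+1$ to $f$, and the update on that step merges level $f+1$.

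Each stage of Backplay runs until its starting level is merged, and is empty if that level is merged already. Let $T_m$ be the total number of steps that Backplay takes. Let $T_{\rm std}$ be the number of steps that standard RL takes to reach the goal for the first time, which is a lower bound on its sample complexity.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) For every demonstration,*
$$\mathbb E\,T_m\le\frac{1}{1-\alpha}\cdot\frac{M^2}{m}\,\alpha^{-m}.$$

*(b) Standard RL satisfies*
$$\mathbb E\,T_{\rm std}=M\alpha^{-M}\ge M\alpha^{-M/2}.$$

*(c) Suppose instead that standard RL restarts at $s_0$ according to any rule based on the past, or never restarts. If $\rho_l\ge\rho$ for $1\le l<M$, where $\rho\in(0,1)$, then $\mathbb E\,T_{\rm std}\ge(\rho/\alpha)^M$. This is $\Omega(M\alpha^{-M/2})$ for any fixed $\rho>\sqrt\alpha$.*

Parts (a) and (b) give the theorem of Resnick et al. Part (c) is not needed for them. It covers the uninterrupted passage time that appears in the original proof.

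**Proof.** A trial that starts $j\le M$ levels above the merged interval succeeds if its first $j$ steps all descend. This has probability $\alpha^j$, so a success takes at most $\alpha^{-j}$ trials on average.

*(a)* Let $g_k$ be the number of levels merged in stage $k$. These numbers are determined by the demonstration and sum to $M$. Each stage starts within $m$ steps of a merged state, namely the previous starting state or the goal, so $g_k\le m$. Each success reduces the remaining gap by one. The expected number of trials in stage $k$ is therefore at most
$$\sum_{j=1}^{g_k}\alpha^{-j}\;\le\;\frac{g_k}{m}\sum_{j=1}^{m}\alpha^{-j}\;\le\;\frac{g_k}{m}\cdot\frac{\alpha^{-m}}{1-\alpha}.$$
The first inequality holds because the terms increase, so the first $g_k$ of them have an average no larger than that of all $m$. Now sum over $k$ and charge $M$ steps to each trial.

*(b)* A trial from level $M$ reaches level $0$ within $M$ steps if and only if all $M$ steps descend. The first success thus takes exactly $\alpha^{-M}$ trials on average, and each of these trials lasts exactly $M$ steps.

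*(c)* We may assume that $\mathbb E\,T_{\rm std}<\infty$. Let $n_l$ be the expected number of steps taken from level $l$ before the goal is reached, so that $n_0=0$ and $\mathbb E\,T_{\rm std}=\sum_l n_l$.

For $l\ge1$, the agent begins inside $\{l,\dots,M\}$ and ends outside it, so it exits this set once more than it enters. The exits are the descents from $l$, whose expected number is $\alpha n_l$. The entries are the ascents from $l-1$, whose expected number is $\rho_{l-1}n_{l-1}$, together with any restarts from below $l$. Hence
$$\alpha\,n_l\;\ge\;1+\rho_{l-1}\,n_{l-1},\tag{1}$$
with equality if there are no restarts. It follows that $n_1\ge1/\alpha\ge\rho/\alpha$ and $n_l\ge(\rho/\alpha)\,n_{l-1}$, so
$$\mathbb E\,T_{\rm std}\ge n_M\ge(\rho/\alpha)^M=(\rho/\sqrt\alpha)^M\,\alpha^{-M/2}.$$
When $\rho>\sqrt\alpha$, the first factor is at least $(\rho/\sqrt\alpha-1)M$ by Bernoulli's inequality. $\square$

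The diameter $D$ of $G$ satisfies $M\le D\le2M$. Parts (a) and (b) therefore also give $O(\frac{D^2}{m}\alpha^{-m})$ and $\Omega(D\alpha^{-D/2})$, so the stated rates hold in terms of the diameter itself.

The proof extends to descent probabilities that vary with the level. Part (a) uses only $\alpha_l\ge\alpha$, part (c) uses only $\alpha_l\le\alpha$, and the exact value in part (b) becomes $M/\prod_{l=1}^M\alpha_l$.

### 3.2 Qualitative Analysis

We now explain the roles of the drift condition and the time limit. Let $G$ be a path with the goal at one end, and let $\rho_l=\rho$ for $1\le l<M$. Each level contains one state, so both assumptions hold exactly. Suppose that there are no restarts. From any level, the next $M$ steps reach the goal with probability at least $\alpha^M$, so all the expectations below are finite.

**The drift condition in (c) is sharp.** Equality in (1) gives
$$n_l=\frac1\alpha\sum_{j=0}^{l-1}(\rho/\alpha)^j.$$
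If $\rho\le\sqrt\alpha$, summing two geometric series yields
$$\mathbb E\,T_{\rm std}\le\frac{\alpha^{-(M+1)/2}}{(1-\sqrt\alpha)^2}=o\big(M\alpha^{-M/2}\big).$$
For $\alpha=\rho=1/3$ we even have $n_l=3l$ and $\mathbb E\,T_{\rm std}=3M(M+1)/2$. Thus the exponential estimate of the uninterrupted passage time in the original proof needs a drift hypothesis that is not stated there. Part (b) needs no such hypothesis.

**The upper bound needs a time limit.** With $m=1$, the first trial of Backplay starts at level $1$. If it is never cut off, it exits $\{1,\dots,M\}$ once, and for $l\ge2$ it exits $\{l,\dots,M\}$ as often as it enters. The same count gives $\alpha n_1=1$ and $\alpha n_l=\rho n_{l-1}$ for $l\ge2$. This single trial then has expected length at least $(\rho/\alpha)^M$, which is exponential whenever $\rho>\alpha$. The cutoff is therefore essential to the original upper bound, and parts (a) and (b) compare the two methods under that same cutoff.

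Table 1 summarizes the two proofs.

| Quantity | Resnick et al. (2018) | This note |
|---|---|---|
| Cost of Backplay | Straight walks, summed over $M/m$ stages | Straight walks, for any number of stages |
| Cost of standard RL | Generating function, eigenvalues and spectral gap, giving $\Omega(M\alpha^{-M/2})$ | The same straight walk, giving exactly $M\alpha^{-M}$ |
| Uninterrupted passage time | Spectral gap, with the drift condition unstated | Inequality (1), with a sharp condition and any restart rule |

*Table 1: The ingredients of the two proofs.*

## 4 Conclusion

The exponential advantage of Backplay follows from one fact: $j$ consecutive descents have probability $\alpha^j$. Backplay never needs more than $m$ of them in a row, while standard RL under the same time limit needs $M$. Counting crossings shows that no other restart rule removes the exponential cost when the walk drifts away from the goal.

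Like the original theorem, these results measure how quickly reward information spreads under a fixed exploration policy. They do not bound the error of the resulting value estimates. Nor do they apply to directed exploration, which can reach the goal in time polynomial in the number of states (Koenig & Simmons, 1993). A natural next step is an equally short analysis for a policy that changes during training.

## References

G.-Y. Chen and L. Saloff-Coste. On the mixing time and spectral gap for birth and death chains. arXiv:1304.4346, 2013.

W. Hong and K. Zhou. A note on the passage time of finite state Markov chains. *Communications in Statistics – Theory and Methods*, 2017. arXiv:1302.5987.

N. Kalantar and D. Segal. On the relationship between the mean first-passage time and the steady state transfer rate in classical chains. arXiv:1809.06281, 2018.

S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *AAAI*, 1993.

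J. L. Palacios and P. Tetali. A note on expected hitting times for birth and death chains. *Statistics & Probability Letters*, 30(2), 1996.

C. Resnick, R. Raileanu, S. Kapoor, A. Peysakhovich, K. Cho, and J. Bruna. Backplay: "Man muss immer umkehren". arXiv:1807.06919, 2018.

T. Salimans and R. Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.

I. Uchendu, T. Xiao, Y. Lu, B. Zhu, M. Yan, J. Simon, M. Bennice, C. Fu, C. Ma, J. Jiao, S. Levine, and K. Hausman. Jump-start reinforcement learning. In *ICML*, 2023. arXiv:2204.02372.

S. D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*, 1991.
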